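# Time-optimal distributed outer approximation of the intersection of ellipsoids in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance intersection covers the intersection of $\mathsf N$ ellipsoids in $\mathbb R^n$ by optimizing a convex combination of their inverse matrices. We determine how long a network needs to approximate this optimum within a constant factor, when each node holds one ellipsoid, the diameter is $D$, and links carry $B$ bits per step. The results are worst-case and asymptotic in $n$, with $\mathsf N$ of order $(BD)^\nu$ for a fixed non-integer $\nu>1$ and $BD$ a sufficiently large fixed power of $n$. The answer depends on how size is measured. For the volume radius, $\lceil\nu\rceil$ traversals of the network give a factor depending only on $\nu$, while fewer leave a factor polynomial in $n$. For the trace of the covariance, the optimal time is $\Theta(n^{1/3}D)$. Every positive, concave and homogeneous criterion can be handled in $O(n^{1/2}D)$ steps, and some require that many. One protocol attains all three rates, and the lower bounds cover all randomized protocols.

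## I. Introduction

Replacing an intersection of ellipsoids by one small ellipsoid is a basic operation in robust control and estimation. The outer Löwner-John (L-J) method takes a convex combination of the inverse matrices and chooses the weights to minimize a measure of size. In sensor fusion, this is the Covariance Intersection Method (CIM) [3], which merges estimates whose correlations are unknown.

Aldana-López et al. [1] proposed a protocol with which a network computes this ellipsoid. It treats three size measures alike and, after a consensus stage of prescribed length, is designed to follow a centralized gradient flow. It relies on continuous time and instantaneous real-valued links. The discrete-time protocol in [2] has no explicit time bound. These works leave open how long a network with delays and finite bandwidth must wait, and whether the size measure matters.

Choosing the weights is an optimal design problem [4]. For the volume, the iteration in [5] reaches a constant factor after $O(\log\mathsf N)$ global sums. Clarkson's reweighting scheme [6], with the larger gain of [7], solves such programs exactly, but its bound here is $O(n^2)$ traversals of the network. For the variance in a single direction, the dual program is $\ell_\infty$ regression, where $\tilde O(n^{1/3})$ linear solves suffice [8], following [9]. Lower bounds on rounds are known for exact planar linear programming [7] and, up to constant factors, for maximum coverage [10].

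We determine the optimal time for the whole family of matrix means that contains the three measures of [1], and for the worst concave criterion. The setting is that of large networks in high dimension (Assumption 1), with free local computation. The volume turns out to be the last member of the family for which the number of traversals does not grow with $n$. We also show that fusing estimates with unknown correlations to the accuracy of the CIM takes $\Theta(n^{1/3}D)$ steps, whatever fusion rule is used.

The protocol uses the sampling rule of [6], [7] with a log-determinant regularizer. Averaging the dual iterates of such a scheme is an idea from [11], and our three rates come from three different matrix averages. The lower bounds adapt the recursive instances of [10], [12], the chains of nearly orthogonal directions of [13], and pointer chasing [14] in the two-ended form of [15].

**Notation:** $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf{XY})$ for symmetric matrices, $\preceq$ is the semidefinite order, $[s]=\{1,\dots,s\}$, and $\operatorname{avg}$ is the uniform average. $\mathsf{TV}$ denotes total variation distance and $I$ mutual information. $\mathsf{KL}(X)$ is the relative entropy of the law of $X$ with respect to the uniform law.

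## II. Problem statement

The agents $\mathcal I=[\mathsf N]$ are the nodes of an undirected graph of diameter at most $D$. Agent $i$ holds $\mathbf A_i=\mathbf P_i^{-1}\succ\mathbf 0$, which defines $\mathcal E(\mathbf P_i)=\{\mathbf y\in\mathbb R^n:\mathbf y^\top\mathbf A_i\mathbf y\le1\}$. Its *record* $(i,\mathbf A_i)$ occupies at most $L$ bits. In each synchronous step, an agent sends $B$ bits to each neighbor. The parameters $n,\mathsf N,D,B,L$ are known, and local computation is unrestricted.

A *criterion* is a positive, concave, positively homogeneous function $\Phi$ on the positive definite matrices. Such a function is nondecreasing for $\preceq$. The size of $\mathcal E(\mathbf Q^{-1})$ is $1/\Phi(\mathbf Q)$. The main examples are the matrix means [4, Ch. 6]
$$\Phi_\mu(\mathbf Q)=\Big(\tfrac1n\operatorname{tr}\mathbf Q^{1-\mu}\Big)^{1/(1-\mu)},\qquad \Phi_1(\mathbf Q)=(\det\mathbf Q)^{1/n},$$
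for $0\le\mu<\infty$. The values $\mu=0,1,2$ give the three measures of [1], with the same labels. Another example is the squared clearance from a finite obstacle set $\mathcal Y\not\ni\mathbf 0$, namely $\Phi_{\mathcal Y}(\mathbf Q)=\min_{\mathbf y\in\mathcal Y}\mathbf y^\top\mathbf Q\mathbf y$.

The outer L-J method solves
$$\Phi^\star=\max\Big\{\Phi\Big(\sum_i\lambda_i\mathbf A_i\Big):\lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{1}$$
Let $\check{\mathcal E}=\bigcap_i\mathcal E(\mathbf P_i)$. A matrix $\mathbf Q\succ\mathbf 0$ is *valid* if $\mathcal E(\mathbf Q^{-1})\supseteq\check{\mathcal E}$, and it is an *$\alpha$-approximation* if also $\Phi(\mathbf Q)\ge\Phi^\star/\alpha$. For $\mu=1$, this allows a factor $\sqrt\alpha$ in the volume radius, that is, the $n$-th root of the volume.

Let $T(\Phi,\alpha)$ be the least number of steps after which some randomized protocol makes all agents output $\alpha$-approximations with probability at least $2/3$, for every graph and input. Our aim is to determine $T(\Phi,\alpha)$. Table I summarizes the answer.

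| Criterion | Example | Optimal time |
|---|---|---|
| $\mu=0$ | $-\operatorname{tr}\mathbf Q$ | $D$ |
| $0<\mu\le1$ | $\log\det\mathbf Q^{-1}$ | between $\lceil\nu\rceil(D-3)$ and $(1+o(1))\lceil\nu\rceil D$ |
| $1<\mu<\infty$ | $\operatorname{tr}\mathbf Q^{-1}$ | $\Theta(n^{1/3}D)$ |
| worst $\Phi$ | obstacle clearance | $\Theta(n^{1/2}D)$ |

*Table I. Optimal times under Assumption 1, for fixed $\alpha\ge2\lceil\nu\rceil$.*

## III. Distributed outer ellipsoid computation

The protocol works on the dual of (1). For a nonempty $\mathcal S\subseteq\mathcal I$, let
$$\mathcal K(\mathcal S)=\{\mathbf G\succeq\mathbf 0:\langle\mathbf G,\mathbf A_i\rangle\le1\ \ \forall i\in\mathcal S\},\qquad \Phi^\circ(\mathbf G)=\inf_{\mathbf Q\succ\mathbf 0}\frac{\langle\mathbf G,\mathbf Q\rangle}{\Phi(\mathbf Q)}.$$
The polar $\Phi^\circ$ is again a criterion, and it is upper semicontinuous on $\mathbf G\succeq\mathbf 0$. For a design parameter $\eta\in(0,1]$, define
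$$\Psi=f+\eta g,\qquad f(\mathbf G)=\ln\Phi^\circ(\mathbf G),\qquad g(\mathbf G)=\tfrac1n\ln\det\mathbf G.$$
By strict concavity, $\Psi$ has a unique maximizer on the compact set $\mathcal K(\mathcal S)$, and this maximizer is positive definite. Set
$$\kappa=\lfloor BD/n^7\rfloor,\quad c=\lceil\log_\kappa\mathsf N\rceil,\quad \zeta=(n^2+3)\ln\mathsf N,\quad M=\lceil3\kappa n\zeta\rceil,\quad b=\lfloor B/L\rfloor.$$

Agent $i$ keeps a probability $\omega_i$, initially $\kappa^{1-c}$. Sweep $t=1,2,\dots$ has four stages.

1. Each agent $i$ independently publishes its record with probability $\omega_i$. Agent 1 always publishes.
2. For $D-1+\lceil M/b\rceil$ steps, each agent sends to all its neighbors as many as $b$ of this sweep's published records that it knows and has not yet sent.
3. Let $\mathcal S_t$ be the set of agents that have published so far. All agents compute $\mathbf G_t=\arg\max_{\mathcal K(\mathcal S_t)}\Psi$.
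4. If $\langle\mathbf G_t,\mathbf A_i\rangle>1$, agent $i$ *objects* and multiplies $\omega_i$ by $\kappa$.

The output after sweep $t$ is a solution of (1) restricted to $\mathcal S_t$. The main result needs the following scaling.

**Assumption 1.** The number $\nu>1$ is a fixed non-integer, and $\beta$ is fixed and so large that
$$\lfloor\nu\rfloor(\beta+1)+3<\nu\beta<\lceil\nu\rceil(\beta-7).$$
As $n\to\infty$, $BD=\Theta(n^\beta)$, $\mathsf N=\Theta((BD)^\nu)$, $D\ge4$, and $n^2\ln^2n\le L\le\min\{n^3,B\}$.

**Theorem 1.** *Let Assumption 1 hold, fix $\mu\in[0,\infty)$ and $\underline\alpha>1$, and let $\underline\alpha\le\alpha\le n$. For all large $n$:*

1. *If $\mu=0$, then $T(\Phi_\mu,\alpha)=D$.*
2. *If $0<\mu\le1$, then $T(\Phi_\mu,\alpha)=\Theta(D)$. If moreover $2\lceil\nu\rceil\le\alpha\le n^{\mu/(9\nu)}$, then*
$$\lceil\nu\rceil(D-3)\le T(\Phi_\mu,\alpha)\le(1+o(1))\lceil\nu\rceil D.$$
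3. *If $\mu>1$, then $T(\Phi_\mu,\alpha)=\Theta\big(D(n/\alpha)^{1/3}\big)$.*
4. *Every criterion satisfies $T(\Phi,\alpha)=O\big(D(n/\alpha)^{1/2}\big)$. There is a finite set $\mathcal Y$, depending on $n$, $\alpha$ and $BD$, with $T(\Phi_{\mathcal Y},\alpha)=\Omega\big(D(n/\alpha)^{1/2}\big)$.*

*The implied constants depend only on $\nu,\beta,\mu,\underline\alpha$. The protocol above, with a suitable constant $\eta$, attains the upper bounds in items 2–4.*

**Remark 1.** Every output of the protocol is a convex combination of input matrices, so it is always valid. The number of sweeps can be fixed in advance, with no bound on the conditioning of the $\mathbf A_i$. Assumption 1 allows $B=L$, that is, one matrix per message.

**Remark 2.** The lower bounds allow any valid output, not only convex combinations. Hence they also apply to approximating the smallest of all centered ellipsoids that cover $\check{\mathcal E}$. They apply as well to any sampled implementation of [1] or [2] that respects the bandwidth.

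### A. Application to sensor fusion

Suppose that the record of agent $i$ also contains an estimate $\hat{\mathbf p}_i=\mathbf p+\mathbf e_i$. Assume only $\mathbb E\mathbf e_i=\mathbf 0$ and $\mathbb E\mathbf e_i\mathbf e_i^\top\preceq\mathbf P_i$, the joint law being arbitrary. For weights independent of the errors, the CIM estimate
$$\hat{\mathbf p}=\mathbf Q^{-1}\sum_i\lambda_i\mathbf A_i\hat{\mathbf p}_i,\qquad\mathbf Q=\sum_i\lambda_i\mathbf A_i,\tag{2}$$
has mean squared error at most $\operatorname{tr}\mathbf Q^{-1}$ [3]. Let $V^\star$ be the least value of this bound over the weights.

**Corollary 1.** *Let Assumption 1 hold and $12\le\alpha=o(n)$. Require that, for every graph, every input and every such error law, all agents output estimates with $\|\hat{\mathbf p}-\mathbf p\|^2\le\alpha V^\star$ with probability at least $5/6$. The least number of steps, over all protocols and fusion rules, is $\Theta\big(D(n/\alpha)^{1/3}\big)$.*

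In contrast, for independent errors with known covariances, the best linear unbiased estimate needs only the two sums $\sum_i\mathbf A_i$ and $\sum_i\mathbf A_i\hat{\mathbf p}_i$.

## IV. Convergence analysis

We first check that the links can carry the published records.

**Lemma 1.** *Under Assumption 1, $c=\lceil\nu\rceil$ for large $n$, and a sweep lasts $(1+o(1))D$ steps. With probability $1-o(1)$, every record published in the first $n$ sweeps reaches all agents within its sweep. On this event, each agent objects at most $c-1$ times in those sweeps.*

*Proof.* The first two claims follow from $\log_\kappa\mathsf N\to\nu\beta/(\beta-7)$ and $M/b=O(D\ln n/n)$.

Stage 2 delivers any $M$ records, by the usual pipelining argument [16]. Suppose an agent at distance $d$ from the source of a record has not sent it by step $\tau$. We claim that it has sent at least $b(\tau-d)$ others. This follows by induction on $\tau$: either the agent sends $b$ records at step $\tau$, or it has sent everything that its predecessor on a shortest path sent by step $\tau-1$. Hence the record is sent by step $d+\lceil M/b\rceil$, and only $d\le D-1$ is needed.

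The convex sets $\mathcal K(\{i\})\cap\{\Psi>\Psi(\mathbf G_t)\}$, $i\in\mathcal S_t$, have empty intersection. By Helly's theorem, $\mathbf G_t$ is the maximizer for some set of at most $n^2+1$ agents. Thus it has at most $\mathsf N^{n^2+1}$ possible values.

Condition on the past. A given value can occur only if none of the agents that would object to it publishes. If their $\omega_i$ sum to more than $\zeta$, this has probability at most $e^{-\zeta}$. So, except with probability $\mathsf N^{-2}$, the sum $\sum_i\omega_i$ grows by at most $\kappa\zeta$ in the sweep. It starts at most at $\kappa$, so it stays at most $\kappa n\zeta$. By the Chernoff bound, a sweep then has more than $M$ publications with probability at most $e^{-\kappa n\zeta/3}$. A union bound over $n$ sweeps gives the third claim.

Finally, after $c-1$ objections $\omega_i=1$. The agent then publishes and never objects again. ∎

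From now on we work on the event of Lemma 1. The next facts are standard [4, Chs. 6, 7].

**Proposition 1.** *The value of (1) restricted to $\mathcal S$ is $1/\max_{\mathcal K(\mathcal S)}\Phi^\circ$. For $\mu>0$ and $q=1-1/\mu$, one has $\Phi_\mu^\circ(\mathbf G)=n(\frac1n\operatorname{tr}\mathbf G^q)^{1/q}$, read as $n(\det\mathbf G)^{1/n}$ when $q=0$.*

Let $f_t$ and $g_t$ be the separate maxima of $f$ and $g$ on $\mathcal K(\mathcal S_t)$, and let $\Psi_t=\Psi(\mathbf G_t)$. All three are nonincreasing. By Proposition 1, the approximation ratio after sweep $t$ is
$$\alpha_t=\exp\big(f_t-\max\nolimits_{\mathcal K(\mathcal I)}f\big).$$
Put $\varepsilon=\ln(1+\eta)+\eta\ln(1+1/\eta)$, which tends to $0$ with $\eta$.

**Lemma 2.** *Let $t\le t'$ and $\mathbf G\in\mathcal K(\mathcal S_t)$. Then:*

- *(a) $f_t+\eta g_t-\varepsilon\le\Psi_t\le f_t+\eta g_t$, and $f(\mathbf G_t)\ge f_t-\varepsilon$.*
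- *(b) $\langle\mathbf G_t^{-1},\mathbf G\rangle\le n(1+1/\eta)$. If $f$ is differentiable, then $\langle\nabla f(\mathbf G_t),\mathbf G\rangle\le1+\eta$.*
- *(c) $\mathbf G_{t'}\preceq\big(2+2n(\Psi_t-\Psi_{t'})/\eta\big)\mathbf G_t$.*

*Proof.* (a) Let $\mathbf G'$ and $\mathbf G''$ attain $f_t$ and $g_t$. Evaluating $\Psi$ at $(\mathbf G'+\eta\mathbf G'')/(1+\eta)$ and using monotonicity gives the lower bound on $\Psi_t$. The rest follows from $f(\mathbf G_t)\le f_t$ and $g(\mathbf G_t)\le g_t$.

(b) By optimality, some supergradient $\mathbf U$ of $f$ at $\mathbf G_t$ satisfies
$$\langle\mathbf U+\tfrac\eta n\mathbf G_t^{-1},\mathbf G-\mathbf G_t\rangle\le0\qquad\forall\mathbf G\in\mathcal K(\mathcal S_t).\tag{3}$$
Monotonicity gives $\mathbf U\succeq\mathbf 0$, and homogeneity gives $\langle\mathbf U,\mathbf G_t\rangle=1$. Thus $\langle\mathbf U,\mathbf G\rangle+\frac\eta n\langle\mathbf G_t^{-1},\mathbf G\rangle\le1+\eta$, and both terms are nonnegative.

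(c) Let $z_j$ be the eigenvalues of $\mathbf G_t^{-1}\mathbf G_{t'}$. Concavity of $f$ and (3) give
$$\Psi_t-\Psi_{t'}\ge\frac\eta n\sum_j(z_j-1-\ln z_j).$$
Each summand is nonnegative and at least $z_j/2-1$. ∎

The first average is of harmonic type. It is insensitive to how strongly an agent objects.

**Lemma 3.** *(a) For every criterion, $\alpha_{2c}\le2n(1+1/\eta)$, and $\eta(g_{2c}-g_t)\le\varepsilon$ for $t\ge2c$.*

*(b) For $\Phi=\Phi_\mu$ with $0<\mu\le1$, and $r\ge c$,*
$$\alpha_r\le(1+\eta)\Big(\frac r{r-c+1}\Big)^{\mu}.$$

*Proof.* Let $\rho=r/(r-c+1)$. The set $\mathcal T_i\subseteq[r]$ of sweeps in which agent $i$ does not object has at least $r/\rho$ elements. For $0<\mu\le1$, the map $\mathbf X\mapsto\mathbf X^{-\mu}$ is operator decreasing and operator convex [17, Ch. V]. So, for any $\mathbf X_1,\dots,\mathbf X_r\succ\mathbf 0$ with mean $\bar{\mathbf X}$,
$$\bar{\mathbf X}^{-\mu}\preceq\rho^\mu\operatorname{avg}_{t\in\mathcal T_i}\mathbf X_t^{-\mu}.\tag{4}$$

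(a) Use (4) with exponent $1$, $r=2c$ and $\mathbf X_t=\mathbf G_t^{-1}$. Since $\rho\le2$, the matrix $\mathbf H=\bar{\mathbf X}^{-1}/2$ lies in $\mathcal K(\mathcal I)$. By Lemma 2(b), every $\mathbf G\in\mathcal K(\mathcal S_{2c})$ has $\langle\mathbf H^{-1},\mathbf G\rangle\le2n(1+1/\eta)$. Therefore $\mathbf G\preceq2n(1+1/\eta)\mathbf H$, which bounds $\alpha_{2c}$. The arithmetic-geometric mean inequality gives $g(\mathbf G)\le g(\mathbf H)+\ln(2+2/\eta)$. Now use $g(\mathbf H)\le g_t$ and $\eta\ln2\le\ln(1+\eta)$.

(b) Take $\mathbf X_t=\nabla f(\mathbf G_t)=\mathbf G_t^{-1/\mu}/\operatorname{tr}\mathbf G_t^q$. Since $\langle\mathbf X_t,\mathbf G_t\rangle=1$, we have $\mathbf X_t^{-\mu}=n\Phi(\mathbf X_t)^{1-\mu}\mathbf G_t$.

Put $F=(1+\eta)\Phi^\star/\alpha_r$, and let $\mathbf G$ attain $f_r$. Lemma 2(b) gives
$$\Phi(\mathbf X_t)\le\langle\mathbf X_t,\mathbf G\rangle/\Phi^\circ(\mathbf G)\le F,$$
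and likewise $\Phi(\bar{\mathbf X})\le F$. By (4), $\langle\bar{\mathbf X}^{-\mu},\mathbf A_i\rangle\le n\rho^\mu F^{1-\mu}$ for all $i$. For any convex combination $\mathbf Q$ of the $\mathbf A_i$, concavity and homogeneity yield
$$\Phi(\mathbf Q)\le\langle\nabla\Phi(\bar{\mathbf X}),\mathbf Q\rangle=\tfrac1n\Phi(\bar{\mathbf X})^\mu\langle\bar{\mathbf X}^{-\mu},\mathbf Q\rangle\le\rho^\mu F.$$
Hence $\Phi^\star\le\rho^\mu F$, which is the claim. ∎

For the remaining criteria we average either the iterates or their square roots.

**Lemma 4.** *Let $t_0\ge2c$, let $w\ge1$ be an integer, and put $t_1=t_0+(2w+1)c$ and $\Delta=2+6n\varepsilon/(\eta w)$. Suppose $\alpha_{t_0}\le e^\varepsilon\alpha_{t_1}$. Then:*

- *(a) $\alpha_{t_1}\le e^\varepsilon(1+\Delta/w)$ for every criterion.*
- *(b) $\alpha_{t_1}\le e^{3\mu\varepsilon}(1+\sqrt\Delta/w)^2$ for $\Phi=\Phi_\mu$ with $\mu>1$.*

*Proof.* Lemmas 2(a) and 3(a) give $\Psi_{t_0}-\Psi_{t_1}\le3\varepsilon$. So the $2wc$ numbers $\Psi_{t-c}-\Psi_t$, for $t_0+c<t\le t_1$, sum to at most $3c\varepsilon$. Choose a set $\mathcal W$ of $wc$ indices at which they are at most $3\varepsilon/w$.

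Fix an agent $i$ and $t\in\mathcal W$. In some sweep between $t-c$ and $t$ the agent does not object, so Lemma 2(c) gives $\langle\mathbf G_t,\mathbf A_i\rangle\le\Delta$. This quantity exceeds $1$ on at most a fraction $1/w$ of $\mathcal W$. Also, $f(\mathbf G_t)\ge f_{t_1}-\varepsilon$ for all $t\le t_1$.

(a) The mean $\bar{\mathbf G}=\operatorname{avg}_{\mathcal W}\mathbf G_t$ satisfies $\bar{\mathbf G}/(1+\Delta/w)\in\mathcal K(\mathcal I)$ and $f(\bar{\mathbf G})\ge f_{t_1}-\varepsilon$.

(b) Let $\mathbf Y=\operatorname{avg}_{\mathcal W}\mathbf G_t^{1/2}$. The triangle inequality for the Frobenius norm gives
$$\langle\mathbf Y^2,\mathbf A_i\rangle^{1/2}=\|\mathbf A_i^{1/2}\mathbf Y\|_F\le1+\sqrt\Delta/w.$$
It remains to show $f(\mathbf Y^2)\ge f_{t_1}-3\mu\varepsilon$. If $\mu\le2$, then $0<2q\le1$, and this follows from concavity of $\operatorname{tr}\mathbf Y^{2q}$.

If $\mu>2$, then $1/2<q<1$. Put $\mathbf G=\mathbf G_{t_0}$ and, for $t\in\mathcal W$,
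$$F_t(x)=\operatorname{tr}(\mathbf G^{q-x}\mathbf G_t^x)/\operatorname{tr}\mathbf G^q.$$
Expanding in the two eigenbases shows that $F_t$ is a nonnegative combination of exponentials, so it is log-convex. Thus
$$F_t(q)\le F_t(1/2)^{2-2q}F_t(1)^{2q-1}.$$
Lemma 2(b) gives $F_t(1)\le1+\eta\le e^\varepsilon$. Since $f(\mathbf G)\le f_{t_1}+\varepsilon$, we also have $F_t(q)=e^{q(f(\mathbf G_t)-f(\mathbf G))}\ge e^{-2q\varepsilon}$. Therefore $F_t(1/2)^2\ge e^{-(3\mu-4)\varepsilon}$. Hölder's inequality for $\operatorname{tr}(\mathbf G^{q-1/2}\mathbf Y)$ gives
$$\big(\operatorname{avg}_{\mathcal W}F_t(1/2)\big)^2\le\big(\operatorname{tr}\mathbf Y^{2q}/\operatorname{tr}\mathbf G^q\big)^{1/q}=e^{f(\mathbf Y^2)-f(\mathbf G)}.$$
Together with $f(\mathbf G)\ge f_{t_1}-\varepsilon$, this completes the proof. ∎

## V. Lower bounds

We reduce network protocols to *blackboard games*. In each round, the players simultaneously write messages of fixed length, based on their own inputs and the earlier rounds. A referee who sees only the blackboard then answers. For a given input distribution, all random bits may be fixed without lowering the probability of success.

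**Lemma 5.** *Let $k$ players hold at most $\mathsf N'$ matrices each, where $(k+1)(\mathsf N'+D)\le\mathsf N$, and let all other agents hold a public matrix $\mathbf A_0$. There is a graph of diameter at most $D$ on which, for any protocol with fewer than $(r+1)(D-3)$ steps, the output of one agent can be computed by the referee of an $r$-round game. In this game each player writes at most $BD$ bits per round.*

*Proof.* Join $k+1$ paths of length $\lfloor D/2\rfloor-1$ at a center. Their free ends are at mutual distance $H=2\lfloor D/2\rfloor-2\ge D-3$. One end is the referee's agent. Each player controls another end and leaves attached to it, which hold its matrices. Attach all remaining agents to the center.

In round $t$, a player writes what its end sends along the path in steps $(t-1)H+1,\dots,tH$. A message sent at step $\tau$ cannot affect what another end receives before step $\tau+H-1$. So each round can be computed from the player's input and the earlier rounds. Likewise, the referee's output after fewer than $(r+1)H$ steps depends only on the first $r$ rounds. ∎

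Both constructions use a standard set system. For a prime $h$ and $s\le h^d$, with $d\le h$, let $\Gamma_1,\dots,\Gamma_s\subset\mathbb F_h^2$ be the graphs of distinct polynomials of degree less than $d$. Then
$$|\Gamma_j|=h,\qquad|\Gamma_j\cap\Gamma_l|\le d\quad(j\ne l).\tag{5}$$
Below, $h$ is at least a fixed power of $n$ and $s$ is polynomial in $n$, so $d$ is a constant. All matrix entries have $O(\log n)$ bits, so the records fit in $L$ bits.

### A. Criteria with $0<\mu\le1$

We define random instances recursively, along the lines of [10]. A level-$j$ instance has a universe $U_j$, a *core* $C\subseteq U_j$, a hidden bit $\xi$, and $h^{2j}$ players. The input of each player specifies $s^j$ subsets of size $h^j$, each carrying a bit.

At level $0$, $U_0=C$ is a single point. The only player holds this set, which is called *special* and carries a uniform bit $\xi$.

At level $j$, let $|U_j|=(h^3+h^2-h)|U_{j-1}|$, and proceed as follows.

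- Draw a level-$(j-1)$ instance, with inputs $Z=(Z_p)_p$, core $C'$ and bit $\xi$.
- Independently, draw a uniform $J\in[s]$. Then draw uniformly a tuple $\sigma$ of injections $\sigma_1,\dots,\sigma_{h^2}:U_{j-1}\times\mathbb F_h^2\to U_j$ that agree outside $U_{j-1}\times\Gamma_J$ and map that set to pairwise disjoint images.
- Give player $(u,p)$ the map $\sigma_u$ and inputs $X_1,\dots,X_s$. Here $X_J=Z_p$, and the other $X_l$ are fresh independent samples from the law of $Z_p$.

The sets of player $(u,p)$ are $\sigma_u(E\times\Gamma_l)$, for $l\in[s]$ and $E$ a set of $X_l$. Such a set carries the bit of $E$, and it is special if $l=J$ and $E$ is special. The core is $\bigcup_u\sigma_u(C'\times\Gamma_J)$.

Three properties follow by induction:

- The special sets, one per player, partition the core and all carry $\xi$.
- Every other set has at most a fraction $d/h$ of its points in the core. For $l\ne J$ this follows from (5), and for $l=J$ it is inherited.
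- $|C|/|U_j|\ge(1+1/h)^{-j}\ge1-j/h$.

**Lemma 6.** *Suppose the players write at most $K$ bits in total per round. After $j$ rounds on a level-$j$ instance, the referee guesses $\xi$ with probability at most $1/2+j\sqrt{K/s}$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, take a deterministic protocol with first-round messages $m_{u,p}$. By symmetry, $\sigma_u$ is a uniform injection for every value of $J$. Hence $J,\sigma_u,X_1,\dots,X_s$ are independent for each player, and
$$I(m_{u,p};Z_p\mid J,\sigma_u)=\frac1s\sum_lI(m_{u,p};X_l\mid\sigma_u)\le\frac{|m_{u,p}|}{s},\tag{6}$$
where $|m_{u,p}|$ is the message length.

Given $(J,\sigma,Z)$, the messages are independent, and the law of $m_{u,p}$ depends only on $(J,\sigma_u,Z_p)$. Consider the modified law in which each $m_{u,p}$ is drawn given $(J,\sigma_u)$ alone. The relative entropy of the true law of $(J,\sigma,Z,m)$ from the modified one is the sum of the terms (6), hence at most $K/s$. By Pinsker's inequality, the two laws are within $\sqrt{K/s}$ in $\mathsf{TV}$.

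Under the modified law, $(J,\sigma,m)$ is independent of $Z$, so players holding $Z$ can draw it publicly. Player $p$ then draws the input of each $(u,p)$ from its true conditional law given $(J,\sigma_u,Z_p,m_{u,p})$, choosing arbitrarily if that event is impossible. Under the true law, this completion reproduces the level-$j$ distribution, because the inputs remain independent given $(J,\sigma,Z,m)$.

The players now simulate the other $j-1$ rounds. This is a level-$(j-1)$ protocol with the same $K$, and its success probability is smaller by at most $\sqrt{K/s}$. ∎

**Lemma 7.** *Under Assumption 1, if $0<\mu\le1$ and $\alpha\le n^{\mu/(9\nu)}$, then $T(\Phi_\mu,\alpha)\ge\lceil\nu\rceil(D-3)$ for large $n$.*

*Proof.* Use level $r=\lfloor\nu\rfloor$, with $s=nBD$ and a prime $h\in[\frac12n^{1/(8r)},n^{1/(8r)}]$. There are $k=h^{2r}\le n^{1/4}$ players, and $(k+1)(s^r+D)\le\mathsf N$ by Assumption 1.

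Replace each point of $U_r$ by $\lfloor n/|U_r|\rfloor$ coordinates. Since $|U_r|=O(n^{3/8})$, at most $(r+1)n/h$ coordinates lie outside the core. Let $\mathbf A_0=\mathbf I/h$. A set $E$ with bit $x$ becomes the matrix
$$\mathbf A_0+xk\operatorname{diag}(\mathbf 1_E).$$
Note that $k|E|=|C|\le n$.

If $\xi=1$, the special matrices average to $\mathbf A_0+\operatorname{diag}(\mathbf 1_C)$. As $\Phi_\mu\ge\Phi_1$, this gives $\Phi^\star\ge h^{-(r+1)/h}\ge1/2$.

If $\xi=0$, every input matrix is diagonal and has trace at most $2n$. Its entries on the core sum to at most $(d+1)n/h$. So $\check{\mathcal E}$ contains all vectors with entries $\pm(2n)^{-1/2}$. It also contains all vectors supported on the core with entries $\pm((d+1)n/h)^{-1/2}$. Averaging over signs shows that the diagonal of every valid $\mathbf Q$ obeys the same two bounds. For $\mu<1$, concavity and Hölder's inequality give
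$$\Phi_\mu(\mathbf Q)^{1-\mu}\le\frac1n\sum_jQ_{jj}^{1-\mu}\le\Big(\frac{d+1}h\Big)^{1-\mu}+2\Big(\frac{r+1}h\Big)^\mu.$$
For $\mu=1$, use $\Phi_1\le\Phi_{1/2}=O(1/h)$. In all cases $\Phi_\mu(\mathbf Q)=O(h^{-\mu})<1/(2\alpha)$.

Thus an $\alpha$-approximation reveals $\xi$. By Lemma 6 with $K=kBD$, an $r$-round game succeeds with probability at most $1/2+r\sqrt{k/n}<2/3$. Lemma 5 finishes the proof. ∎

### B. Criteria with $\mu>1$ and obstacle criteria

**Proposition 2** ([18]). *For a uniform permutation $\pi$ of $[s]$ and nonnegative functions $\phi_j$,*
$$\mathbb E\prod_j\phi_j(\pi(j))\le\prod_j\big(\operatorname{avg}_l\phi_j(l)^2\big)^{1/2}.$$

Now let $\pi$ have any law, and let $\phi_j^2$ be the density of $\pi(j)$ with respect to the uniform law. The variational formula for relative entropy gives $\sum_j\mathsf{KL}(\pi(j))\le2\,\mathsf{KL}(\pi)$. For two random permutations, apply this to $\pi$ and to $\pi'$ given $\pi$. The chain rule and convexity yield
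$$\operatorname{avg}_{j,j'}\mathsf{KL}\big(\pi(j),\pi'(j')\big)\le\tfrac2s\,\mathsf{KL}(\pi,\pi').\tag{7}$$

**Lemma 8.** *Let $\pi_1,\dots,\pi_{2m+1}$ be independent uniform permutations of $[s]$, with $s=n^2BD$ and $1\le m\le\sqrt n$. One player holds those of odd index and another the rest. Let $\mathcal A$ be the event $\pi_{2m+1}\cdots\pi_1(1)=1$. After $m-1$ rounds with at most $BD$ bits per player, the laws of the blackboard given $\mathcal A$ and given its complement are within $o(1)$ in $\mathsf{TV}$.*

*Proof.* For $0\le t\le m$, follow the pointers from both ends:
$$z_t=\big(\pi_t\cdots\pi_1(1),\ \pi_{2m+2-t}^{-1}\cdots\pi_{2m+1}^{-1}(1)\big)\in[s]^2.$$
Then $z_t=\Pi_t(z_{t-1})$, where $\Pi_t=(\pi_t,\pi_{2m+2-t}^{-1})$ belongs to one player and $\Pi_{t+1}$ to the other.

Let $W_t$ consist of the first $t$ rounds and $z_1,\dots,z_t$. For $t<m$, its entropy is at most $K=2m(BD+\ln s)$. Each component of $W_t$ is a function of the earlier components and one player's input. So the two inputs are independent given $W_t$.

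Let $\delta_t$ be the expected $\mathsf{TV}$ distance from uniform of $z_{t+1}$ given $W_t$, so that $\delta_0=0$. For $1\le t<m$, let $x$ be the round-$t$ message of the owner of $\Pi_{t+1}$. Let $e(z)\in[0,1]$ be the distance from uniform of $\Pi_{t+1}(z)$ given $(W_{t-1},x)$.

Given $W_{t-1}$, the pointer $z_t$ and the other round-$t$ message depend only on the other player's input. Therefore
$$\delta_t=\mathbb E\,e(z_t)\le\delta_{t-1}+\mathbb E\operatorname{avg}_ze(z)\le\delta_{t-1}+\sqrt{K/s}.$$
The last step uses Pinsker's inequality, (7), and $I(\Pi_{t+1};W_{t-1},x)\le K$.

Put $W=W_{m-1}$. Given $W$, the pointer $z_m$ and the middle permutation $\pi_{m+1}$ are independent. For $z=(j,j')$, define
$$\varphi(z)=s^2\Pr(z_m=z\mid W),\qquad\psi(z)=s\Pr(\pi_{m+1}(j)=j'\mid W).$$
The density of the law of $W$ given $\mathcal A$, relative to its unconditional law, is $s\Pr(\mathcal A\mid W)=\operatorname{avg}_z\varphi\psi$. Since $(1-\varphi\psi)_+\le(1-\varphi)_++(1-\psi)_+$, the distance between these laws is
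$$\mathbb E\big(1-\operatorname{avg}_z\varphi\psi\big)_+\le\delta_{m-1}+\sqrt{K/s}\le m\sqrt{K/s}=o(1).$$
Here the term in $\psi$ is bounded by the one-permutation form of (7). Finally, conditioning on the complement of $\mathcal A$ changes the law by at most $1/s$. ∎

We now encode the permutations as ellipsoids. Let $R=2m+2$, and choose a prime $h$ with $(n-1)/(4R)\le h^2\le(n-1)/R$. The coordinates of $\mathbf y$ are $y_*$, blocks $0,\dots,R-1$ indexed by $\mathbb F_h^2$, and unused ones. Let $\ell_{t,j}(\mathbf y)$ be the average of block $t$ over $\Gamma_j$. For an integer $\Lambda\ge1$, consider the linear forms
$$y_*/\Lambda-\ell_{0,1},\qquad\ell_{t-1,j}-\ell_{t,\pi_t(j)}\quad(1\le t<R,\ j\in[s]),\qquad\ell_{R-1,1}.\tag{8}$$
Let $\mathbf A_0$ be diagonal, with entry $\Lambda^{-2}$ at $y_*$ and $1/n$ elsewhere. A form $\mathbf u^\top\mathbf y$ gives the matrix $\mathbf A_0+(h/d)^2\mathbf u\mathbf u^\top$. The owner of $\pi_t$ holds the forms involving $\pi_t$, and the first player holds the two end forms. There are fewer than $n^3BD$ matrices, so Lemma 5 applies.

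**Lemma 9.** *For $\Phi=\Phi_\mu$ with $\mu>1$ and a suitable $\Lambda$, an $\alpha$-approximation determines whether $\mathcal A$ holds, provided $\alpha\le c_0n/m^3$. For a suitable $\Phi_{\mathcal Y}$, the same is true provided $\alpha\le c_0n/m^2$. Here $c_0>0$ depends only on $\beta$ and $\mu$.*

*Proof.* For $\mathbf j=(j_0,\dots,j_{R-1})\in[s]^R$, let $\mathbf y^{\mathbf j}$ have $y_*=\Lambda$, block $t$ equal to the indicator of $\Gamma_{j_t}$, and zeros elsewhere. By (5), $\ell_{t,j}(\mathbf y^{\mathbf j})$ equals $1$ if $j=j_t$ and lies in $[0,d/h]$ otherwise. Call $j_0=1$, $j_t=\pi_t(j_{t-1})$ the *orbit*.

Suppose $\mathcal A$ fails, and let $\mathbf j$ be the orbit. Because $\pi_t$ is a bijection, each middle form in (8) has either both indices on the orbit or neither. So every form has modulus at most $d/h$ at $\mathbf y^{\mathbf j}$. The matrix $\mathbf A_0$ contributes at most $2$ to each quadratic form. Hence $\mathbf y^{\mathbf j}/\sqrt3\in\check{\mathcal E}$, and every valid $\mathbf Q$ satisfies
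$$(\mathbf y^{\mathbf j})^\top\mathbf Q\,\mathbf y^{\mathbf j}\le3.\tag{9}$$

If $\mathcal A$ holds, the $R+1$ forms along the orbit sum to $y_*/\Lambda$. Let $\mathbf Q^+$ be the average of their matrices.

*Matrix means.* Put $\chi=h^2/(d(R+1))^2\le n$ and $\Lambda=\lceil n^{\mu/(\mu-1)}\rceil$. By Cauchy-Schwarz, $\mathbf Q^+$ dominates the diagonal matrix with $\chi/\Lambda^2$ at $y_*$ and $1/n$ elsewhere. Thus
$$\operatorname{tr}(\mathbf Q^+)^{1-\mu}\le(\Lambda^2/\chi)^{\mu-1}+n^\mu\le2(\Lambda^2/\chi)^{\mu-1}.\tag{10}$$
In contrast, (9) forces an eigenvalue of $\mathbf Q$ to be at most $3/\Lambda^2$, so $\operatorname{tr}\mathbf Q^{1-\mu}\ge(\Lambda^2/3)^{\mu-1}$. The resulting bounds on $\Phi_\mu$ differ by the factor $2^{-1/(\mu-1)}\chi/3=\Omega(n/m^3)$.

*Obstacles.* Put $\Lambda=1$ and $\mathcal Y=\{\mathbf y^{\mathbf j}:j_0=1,\ j_{R-1}\ne1\}$, which does not depend on the permutations. If $\mathcal A$ fails, (9) gives $\Phi_{\mathcal Y}(\mathbf Q)\le3$.

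If $\mathcal A$ holds, every sequence defining a point of $\mathcal Y$ starts on the orbit and ends off it. Where it first leaves, a form along the orbit has value at least $1-d/h\ge1/2$. Therefore
$$\Phi_{\mathcal Y}(\mathbf Q^+)\ge\frac{h^2}{4d^2(R+1)}=\Omega(n/m^2).\qquad∎$$

**Proof of Theorem 1.** *Lower bounds.* First, $T(\Phi,\alpha)\ge D$ for every criterion. Take a graph with two agents at distance $D$. Let all agents hold $\mathbf I$, except one of these two, which holds $\mathbf I$ or $2n\mathbf I$. No output is an $\alpha$-approximation in both cases, and the other agent cannot distinguish them in fewer than $D$ steps.

The sharper bound in item 2 is Lemma 7. Let $\theta=1/3$ in item 3 and $\theta=1/2$ in item 4. Taking $c_0\le1$, put $m=\lfloor(c_0n/\alpha)^\theta\rfloor$. If $m\ge1$, Lemmas 5, 8 and 9 give $T\ge m(D-3)\ge mD/4$. If $m=0$, the bound $T\ge D$ suffices.

*Upper bounds.* For $\mu=0$, the matrix of largest trace solves (1). Forwarding the best record seen so far finds it in $D$ steps.

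In the other cases, Lemma 1 reduces the task to counting sweeps, and each count below is at most $n$. For $0<\mu\le1$, Lemma 3(b) gives $\alpha_c\le2c$, where $c=\lceil\nu\rceil$. With $\eta$ small, it also gives $\alpha_r\le\underline\alpha$ for some $r=O(c)$.

For items 3 and 4, fix $\eta$ so that the exponential factor in Lemma 4(b) or 4(a), respectively, is at most $\sqrt{\underline\alpha}$. Let $\underline\alpha\le\gamma\le2n(1+1/\eta)$ and $w=\lceil C_1(n/\gamma)^\theta\rceil$. By choosing the constant $C_1$ large, we make $\Delta/w^2$ in item 3, or $\Delta/w$ in item 4, an arbitrarily small multiple of $\gamma$. The bound of Lemma 4 is then at most $\gamma$.

Consequently, $\alpha_{t_0}\le e^\varepsilon\gamma$ implies $\alpha_{t_1}\le\gamma$, since otherwise Lemma 4 would apply and give a contradiction. Start from Lemma 3(a) and descend through the levels $\gamma=\alpha e^{j\varepsilon}$ to $j=0$. The number of sweeps is at most
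$$2c+\sum_{j\ge0}O\Big(c\,\big(n/(\alpha e^{j\varepsilon})\big)^\theta\Big)=O\big((n/\alpha)^\theta\big).\qquad∎$$

**Proof of Corollary 1.** Run the protocol for $\Phi_2$ with ratio $\alpha/10$, and evaluate (2) on the published records. The weights do not depend on the errors. By Markov's inequality, the failure probability is at most $1/10+o(1)$.

For the lower bound, use (8) with $\Lambda=n^2$, and add the end forms $\ell_{R-1,j}$ for all $j\in[s]$. The orbit now always ends at an available form, so (10) with $\mu=2$ gives $V^\star\le2\Lambda^2/\chi$.

Let $\mathbf j$ be the backward orbit, defined by $j_{R-1}=1$ and $j_{t-1}=\pi_t^{-1}(j_t)$. Let $\mathbf p$ equal $\mathbf y^{\mathbf j}/2$, except that $p_*=0$ when $\mathcal A$ fails. The agent with the form $\ell_{R-1,1}$ reports half the indicator of $\Gamma_1$ in the last block, and every other agent reports $\mathbf 0$. These reports do not depend on the permutations.

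As in Lemma 9, each error satisfies $\mathbf e_i^\top\mathbf A_i\mathbf e_i\le3/4$, so $\mathbf e_i\mathbf e_i^\top\preceq\mathbf P_i$. Multiplying all errors by one fair random sign gives an admissible error law. The protocol must therefore succeed on the above reports with probability at least $2/3$.

The two possible values of $p_*$ differ by $\Lambda/2$. If $\chi>32\alpha$, a successful estimate has error below $\Lambda/4$ and reveals whether $\mathcal A$ holds. Since $\chi=\Omega(n/m^3)$, Lemmas 5 and 8 give the claim. ∎

## VI. Conclusions

In large networks of high dimension, the size measure decides how fast an outer L-J ellipsoid can be computed. Under Assumption 1, a constant-factor approximation takes $\lceil\nu\rceil$ traversals for the volume radius, order $n^{1/3}$ for the trace of the covariance, and order $n^{1/2}$ for the hardest criteria. The cost for the trace belongs to the fusion task itself, since no other fusion rule avoids it. These worst-case bounds do not predict the behavior of small networks in low dimension. The sharp dependence on $\alpha$ as $\alpha\to1$ and the exact rate for the largest axis ($\mu=\infty$) are not settled here.
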